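# How Many Samples per Stage? Sharp Thresholds for Recursive Sampling in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Recursive sampling algorithms estimate the optimal value of a finite-horizon Markov decision process (MDP) by simulating a prescribed number of transitions from each state they meet. We determine how large that number must be, over all sampling rules and all estimators, when the state space is arbitrarily large and the number of actions is fixed. Let the total reward lie in $[0,1]$, let $H$ be the horizon and $\epsilon$ the accuracy, and put $n=H/\epsilon^2$. There are two thresholds, each sharp up to a constant factor. With $Cn/\log n$ samples per state, a new algorithm succeeds using $O(\epsilon^{-2})$ samples at the initial state. Between $C\sqrt n$ and $cn/\log n$, estimation remains possible, but its cost is necessarily doubly exponential in $H$. Below $c\sqrt n$, it is impossible at any cost. We also prove that the least product of the per-stage budgets is $\epsilon^{-2}(\Theta(n/\log n))^{H-1}$.

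**Keywords:** Markov decision process; recursive sampling; multiarmed bandits; minimax lower bounds; bias reduction

## 1. Introduction

Fix an MDP with a finite state space $S$, a set $A$ of $K\ge2$ actions, and horizon $H\ge2$. The state evolves by $s_{i+1}=f(s_i,a_i,w_i)$, where the $w_i$ are independent and uniform on $[0,1]$. The rewards $R(s_i,a_i,w_i)$ are non-negative and are scaled so that their sum $G$ is at most 1 on every trajectory. With $V_H^*=0$, the optimal values satisfy

$$V_i^*(s)=\max_{a\in A}Q_i^*(s,a),\qquad Q_i^*(s,a)=E\big[R(s,a,w)+V_{i+1}^*(f(s,a,w))\big].$$

The task is to estimate $V^*=V_0^*(s_0)$ by simulation.

A *sampler with budgets* $(M_0,\dots,M_{H-1})$ grows a tree whose root carries $s_0$. At each step it chooses an action and a node of some stage $i<H$ that has fewer than $M_i$ children. It simulates that action with a fresh disturbance, observes the reward and the next state, and attaches a child. Its choices and its final estimate may depend on everything it has seen. The budgets are *sufficient* if, for every finite $S$, some such sampler is within $\epsilon$ of $V^*$ with probability at least $2/3$ on every MDP with state space $S$.

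Several well-known methods have this form. Sparse sampling [2] divides each budget equally among the actions. AMS [3] allocates it by upper confidence bounds, RASA [4] by learning automata, and the REGA algorithm of Muqattash and Hu [1] by an $\epsilon$-greedy rule. The finite-time bound in [1] assumes a positive action gap and takes $M_i$ larger than $\prod_{j<i}M_j$, so its budgets grow doubly exponentially. This raises the question of which budgets are really needed.

Trees with prescribed branching also underlie multistage stochastic programming [5] and nested Monte Carlo [6], where the standard cost bound is of order $\epsilon^{-2H}$. The multistage lower bounds that we know for such trees concern particular estimators, as in [7]. Multilevel methods [8–10] reduce the total cost by giving very different numbers of children to nodes of the same stage.

The closest results for arbitrary estimators involve two stages. From $M$ tosses of each of $M_0$ random coins, the distribution of the biases can be learned to Wasserstein accuracy of order $\max\{1/M,\,1/\sqrt{M\log M_0}\}$ when there are enough coins [11,12]. Such results do not iterate directly. Removing bias at one stage creates noise for the preceding stage. In the other direction, a deep tree contains exponentially many copies of each late stage, which defeats the two-stage lower bounds.

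We settle the question for every horizon. Put $n=H/\epsilon^2$, and let $M_0^*(M)$ be the least $M_0$ for which $(M_0,M,\dots,M)$ is sufficient. Theorem 2 gives the following picture.

| Samples per state | Samples needed at the root |
|---|---|
| $M\le c\sqrt n$ | no number suffices |
| $C\sqrt n\le M\le cn/\log n$ | finite, but doubly exponential in $H$ |
| $M\ge Cn/\log n$ | $\Theta(\epsilon^{-2})$ |

Theorem 3 allows unequal budgets and determines their least product. Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line.

Several ideas are borrowed. Moment matching for the absolute value comes from [13,14], and the distributions in Lemma 1 come from the approximate degree of OR [15,16]. Our mean estimate was suggested by the quantum algorithm of Kothari and O'Donnell [17], viewed through the polynomial method [18]. Its construction is classical and is related to the invariance of Cauchy laws [19]. Charging errors to the variance of the total reward follows [20].

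Section 2 presents the algorithm, and Section 3 proves the upper and lower bounds. Section 4 applies the analysis to $\epsilon$-greedy sampling. Section 5 discusses the scope of the results.

## 2. The Algorithm

Let $P$ range over the probability vectors on a known finite set $\mathcal X$. A *polynomial rule of degree $d$* assigns to each $P$ a random output whose probability of lying in any given Borel set is a polynomial in $P$ of degree at most $d$. Drawing one sample from $P$ has degree 1. When rules are run in sequence, with parameters depending on earlier outputs, their degrees add. This follows by expanding each factor in a Lagrange interpolation basis.

A polynomial rule cannot in general be executed from samples, but its expectations can be estimated without bias. For a polynomial $\Phi$ of degree at most $d$, define the jackknife

$$\widehat\Phi(x_1,\dots,x_d)=\frac1{d!}\sum_{\emptyset\ne U\subseteq\{1,\dots,d\}}(-1)^{d-|U|}\,|U|^d\,\Phi(P_U),\tag{1}$$

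where $P_U$ is the empirical law of $(x_j)_{j\in U}$. This is the polarization formula for the degree-$d$ homogenization of $\Phi$. It reproduces constants, and for independent $X_1,\dots,X_d$ with law $P$,

$$E\,\widehat\Phi(X_1,\dots,X_d)=\Phi(P),\qquad |\widehat\Phi|\le(2e)^d\sup_P|\Phi(P)|.\tag{2}$$

Both statements also hold for vector-valued $\Phi$, in any norm.

**Cauchy draws.** Fix an integer $D\ge1$, and put

$$\rho=1-\frac1D,\qquad \tau=\frac{1-\rho^2}{1+\rho^2}\le\min\Big\{1,\frac2D\Big\},\qquad F_D(\varphi)=\frac{\sin^2(D\varphi/2)}{D\sin^2(\varphi/2)}.$$

For $g:\mathcal X\to\mathbb R$, $b>0$ and complex $z$ with $|z|<1$, let

$$\zeta_P(z)=b\,E_P\!\left[\frac{g/b+t(z)}{1-t(z)\,g/b}\right],\qquad t(z)=\mathrm i\,\frac{1-z}{1+z}.\tag{3}$$

The draw $\mathcal C(g,b)$ first picks $\varphi\in[-\pi,\pi]$ from the Fejér density $F_D/2\pi$. It then outputs a Cauchy variable with parameter $\zeta_P(\rho e^{\mathrm i\varphi})$. Here, parameter $\zeta$ means location $\operatorname{Re}\zeta$ and scale $\operatorname{Im}\zeta$.

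**The virtual mean.** For $\mathcal X\subset\mathbb R$ and $B>0$, let $Z(D,B)$ be the median of 21 independent repetitions of the following steps.

1. Draw $X_0$ from $P$, and set $g(x)=x-X_0$.
2. Draw $Z_1,Z_2$ independently from $\mathcal C(g,\tau B)$, and set $b'=\sqrt{B|Z_1-Z_2|}$.
3. Draw $Z_3$ from $\mathcal C(g,b')$, and return $X_0+Z_3$.

Algorithm 1 is the recursive jackknife sampling algorithm (RJSA). Its parameters are $\lambda\in(0,1/12]$ and positive integers $m,D$. We write $[x]_u^v$ for the projection of $x$ onto $[u,v]$, and set

$$d=63KD,\qquad \delta=\frac1{\lambda m},\qquad \eta=\frac{\delta}{D^2}.$$

> **Algorithm 1: RJSA at a node below the root**
>
> **Input:** Stage $i$, state $s$, and the reward $r$ collected on the way to the node.
>
> If $i=H$, return $r$ rounded down to a multiple of $\eta$. Otherwise, a *sample* of action $a$ is the output of a recursive call at a new child obtained by simulating $a$.
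>
> 1. For each $a$, compute the mean $\bar X_a$ of $mD$ samples.
> 2. Form $d$ independent vectors. Coordinate $a$ of each vector is the mean of $m$ new samples of $a$.
> 3. For any law $P$ on such vectors, let $Z_a$ be the virtual mean $Z(D,4\delta)$ of its $a$th marginal, drawn independently over $a$. Define
> $$\Phi(P)=E\max_a\,[Z_a]_{\bar X_a-\delta}^{\bar X_a+\delta},$$
> with the $\bar X_a$ held fixed.
> 4. Evaluate the jackknife (1) at the $d$ vectors.
>
> **Output:** $Y=[\widehat\Phi]_{-1}^{2}$.

The root samples the actions equally often and returns the largest sample mean. Every other internal node has $(K+63K^2)mD$ children. By induction, the outputs at each stage lie in a finite set that depends only on the parameters. The function $\Phi$ is known explicitly, so evaluating it uses no simulations.

We will see that a virtual mean has error of order $1/D$, whereas an average of $D$ observations has error of order $1/\sqrt D$. RJSA therefore gains a factor $\sqrt D$ in bias. The jackknife magnifies the noise by $e^{O(D)}$, which is harmless when $D$ is a small multiple of $\log n$.

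## 3. Theoretical Analysis

We begin with two facts needed for the lower bound. The first is proved in Appendix A, following the construction in [16].

**Lemma 1.** *Let $r\ge1$, $q\ge2$ and $N\ge qr^2$ be integers. There are laws $\chi_0,\chi_1$ on $\{0,1\}^N$ that give the same expectation to every monomial of degree at most $r$ and satisfy*

$$\chi_1(\mathbf 0)=0,\qquad \chi_0(\mathbf 0)\ge(1+7/q)^{-1}.$$

The second is the dual form of Bernstein's theorem [21] on the polynomial approximation of $|x|$; see [13,14]. Write $x_+=\max\{x,0\}$.

**Theorem 1.** *There is an absolute $\beta>0$ such that, for each integer $L\ge1$, some finitely supported laws $\nu_0,\nu_1$ on $[-1,1]$ have equal moments up to order $L$ and satisfy $\int x_+\,d\nu_1-\int x_+\,d\nu_0\ge\beta/L$.*

### 3.1. A Single Stage

**Lemma 2.** *The virtual mean $Z=Z(D,B)$ is a polynomial rule of degree $63D$. If $P$ has mean $\mu$, variance $\sigma^2$, and fourth central moment at most $B^2\sigma^2$, then*

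$$E(Z-\mu)^2\le C\left(\frac{\sigma^2}{D^2}+\frac{B^2}{D^4}\right).\tag{4}$$

**Proof.** For real $x$, the map $t\mapsto(x+t)/(1-xt)$ preserves the upper half-plane and fixes $\mathrm i$. Thus $\zeta_P$ maps the unit disc analytically into the upper half-plane. It is linear in $P$, and $\zeta_P(0)=\mathrm ib$ for every $P$.

Fix a real $y$, and expand $1/(y-\zeta_P(z))$ in powers of $\zeta_P(z)-\mathrm ib$. This shows that its Taylor coefficient of $z^j$ is a polynomial in $P$ of degree at most $j$. The Cauchy density with parameter $\zeta_P(z)$ is

$$u_y(z)=\frac1\pi\operatorname{Im}\frac1{y-\zeta_P(z)},$$

so $\mathcal C(g,b)$ has density

$$\frac1{2\pi}\int_{-\pi}^{\pi}u_y(\rho e^{\mathrm i\varphi})F_D(\varphi)\,d\varphi.$$

The kernel $F_D$ has no frequency beyond $D-1$, so only coefficients with $j<D$ contribute. A Cauchy draw therefore has degree $D-1$, and $Z$ has degree at most $21(1+3(D-1))\le63D$.

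Since $F_D\le\min\{D,\,1/(D\sin^2(\varphi/2))\}$, we have

$$F_D(\varphi)\le5\,\frac{1-\rho^2}{(1-\rho)^2+4\rho\sin^2(\varphi/2)}.$$

The fraction is the Poisson kernel, and $u_y$ is positive and harmonic. Hence the density of $\mathcal C(g,b)$ is at most $5u_y(\rho^2)$, which is five times the Cauchy density with parameter $\zeta=\zeta_P(\rho^2)$. Substituting $t(\rho^2)=\mathrm i\tau$ in (3) gives

$$\zeta-Eg=\frac{\mathrm i\tau}{b}\,E\frac{b^2+g^2}{1-\mathrm i\tau g/b}.$$

Consequently,

$$|\zeta-Eg|\le\tau\Big(b+\frac{Eg^2}{b}\Big),\qquad \operatorname{Im}\zeta=\frac\tau b\,E\frac{b^2+g^2}{1+\tau^2g^2/b^2}.\tag{5}$$

Now consider one repetition. Put $\Sigma^2=\sigma^2+\tau^2B^2$, and fix $x\ge1$. Except with probability $x^{-2}$, we have $|X_0-\mu|\le x\sigma$. The moment assumption implies $\sigma\le B$, so on this event

$$\sigma^2\le Eg^2\le2x^2\sigma^2,\qquad Eg^4\le8x^2B^2Eg^2.$$

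For $b=\tau B$, Equation (5) reads

$$B\operatorname{Im}\zeta=E\frac{\tau^2B^2+g^2}{1+g^2/B^2}.$$

This quantity is at most $2x^2\Sigma^2$ and at least $\tau^2B^2$. By Cauchy–Schwarz, it is also at least $(Eg^2)^2/(Eg^2+Eg^4/B^2)\ge\sigma^2/(9x^2)$ when $\sigma>0$. It is therefore at least $\Sigma^2/(18x^2)$.

By Cauchy domination, $|Z_1-Z_2|/\operatorname{Im}\zeta$ lies in $[1/x,x]$ except with probability $C/x$. In that case,

$$\Sigma^2/(18x^3)\le b'^2\le2x^3\Sigma^2.$$

Applying domination and (5) to the third draw, we obtain, except with a further probability $C/x$,

$$|X_0+Z_3-\mu|\le(1+x)\,\tau\,(b'+Eg^2/b')\le Cx^5\tau\Sigma.$$

The median violates this bound only if at least 11 repetitions do, which has probability at most $Cx^{-11}$. Integrating the tail gives $E(Z-\mu)^2\le C\tau^2\Sigma^2$, and (4) follows. □

At a given node, let $X_a\in[-1,2]$ be a sample of action $a$, with mean $\mu_a$ and variance $\sigma_a^2$. Define

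$$I=\Big[\max_a(\mu_a-\lambda\sigma_a^2),\ \max_a(\mu_a+\lambda\sigma_a^2)\Big].$$

We call the node *$\eta$-accurate* if its output $Y$ lies in $[-1,2]$ and, provided that all $\mu_a\in[-1/2,3/2]$, some $\sigma$-field $\mathcal G$ satisfies

$$E\operatorname{dist}\big(E[Y\mid\mathcal G],I\big)+E\operatorname{Var}(Y\mid\mathcal G)\le\eta.\tag{6}$$

Two elementary facts help to check this condition. For any numbers $z_a$,

$$\operatorname{dist}\Big(\max_az_a,\,I\Big)\le\sum_a\big(|z_a-\mu_a|-\lambda\sigma_a^2\big)_+.\tag{7}$$

Also, the inequality $(y-v)_+\le y^2/(4v)$, with $v=\lambda\sigma^2+\eta$, shows that

$$E(Z-\mu)^2\le C\eta(\lambda\sigma^2+\eta)\quad\Longrightarrow\quad E\big(|Z-\mu|-\lambda\sigma^2\big)_+\le C\eta.\tag{8}$$

**Lemma 3.** *If $(2e)^{2d}D^4\eta\le1$, then every internal node running Algorithm 1 is $C\eta$-accurate.*

**Proof.** Fix an action and omit its subscript. For $|s|\le1/3$, we have $\log Ee^{s(X-\mu)}\le s^2\sigma^2$. Taking $s=\pm\lambda/2$ gives

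$$\Pr\big[|\bar X-\mu|>\lambda\sigma^2/2+x\big]\le2e^{-\lambda mDx/2}.$$

Thus $\xi=(|\bar X-\mu|-\lambda\sigma^2/2-\delta)_+$ satisfies $E\xi\le4\eta De^{-D/2}\le4\eta$.

Let $Z$ be the virtual mean under the true law of a mean of $m$ samples, and let $\tilde Z=[Z]_{\bar X-\delta}^{\bar X+\delta}$. We claim that

$$E\big(|\tilde Z-\mu|-\lambda\sigma^2\big)_+\le C\eta.\tag{9}$$

If $\lambda\sigma^2\ge4\delta$, then $|\tilde Z-\mu|\le|\bar X-\mu|+\delta\le\lambda\sigma^2+\xi$, which gives (9).

Otherwise, a mean of $m$ samples has variance $v=\sigma^2/m<4\delta^2$. Its fourth central moment is at most $3v^2+9v/m^2\le16\delta^2v$. Lemma 2 applies with $B=4\delta$ and yields $E(Z-\mu)^2\le C\eta(\lambda\sigma^2+\eta)$. Moreover,

$$|\tilde Z-\mu|\le\max\{|Z-\mu|,\ |\bar X-\mu|-\delta\}.$$

So (9) follows from (8) and the bound on $E\xi$.

Let $\mathcal G$ be generated by the $\bar X_a$, and let $P$ be the true law of the vectors in Step 2. By (2), $E[\widehat\Phi\mid\mathcal G]=\Phi(P)$. Jensen's inequality, (7) and (9) give $E\operatorname{dist}(\Phi(P),I)\le C\eta$.

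On every law, $\Phi$ is within $\delta$ of $\max_a\bar X_a$. Hence (2) gives

$$\big|\widehat\Phi-\max_a\bar X_a\big|\le\kappa:=(2e)^d\delta.$$

The hypothesis implies $\kappa^2\le\eta\le1/16$. Therefore $\operatorname{Var}(Y\mid\mathcal G)\le\eta$.

The final projection moves $\widehat\Phi$ by at most $\kappa$, and only if some $|\bar X_a-\mu_a|$ exceeds $1/4$. By Chebyshev's inequality, its expected effect is at most $C\kappa/m\le C\kappa^2\le C\eta$. This proves (6) with $C\eta$ in place of $\eta$. □

### 3.2. The Recursion

The next lemma passes from one stage to the whole tree without a union bound over nodes.

**Lemma 4.** *Consider a node at stage $i$, with state $s$, collected reward $r$, and output $Y$. Suppose that it and all its internal descendants are $\eta$-accurate, and that each leaf returns a number in $[0,1]$ within $\eta$ of $G$. If $\lambda/2+3H\eta\le1/2$, then*

$$|EY-r-V_i^*(s)|\le\lambda/2+3H\eta.$$

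**Proof.** Put $\theta=4\lambda\le1/3$. We argue by backward induction. The conclusion for the children ensures that all $\mu_a\in[-1/2,3/2]$, so (6) is available.

Let $Y'=E[Y\mid\mathcal G]$, $x=\operatorname{dist}(Y',I)$ and $v=\operatorname{Var}(Y\mid\mathcal G)$. Both $\theta|Y-Y'|$ and $\theta x$ are at most 1. Hence

$$E[e^{\theta Y}\mid\mathcal G]\le e^{\theta\max I}(1+2\theta x)(1+\theta^2v)\le e^{\theta\max I}\big(1+2\theta(x+v)\big).$$

It follows that $Ee^{\theta Y}\le e^{\theta\max I+2\theta\eta}$. In the same way, $Ee^{-\theta Y}\le e^{-\theta\min I+2\theta\eta}$.

Since $e^z\ge1+z+z^2/3$ for $z\ge-1$, we also have

$$Ee^{\pm\theta(X_a-\mu_a)}\ge1+\theta^2\sigma_a^2/3\ge e^{\theta\lambda\sigma_a^2}.$$

Combining these inequalities gives

$$Ee^{\theta Y}\le e^{2\theta\eta}\max_aEe^{\theta X_a},\qquad Ee^{-\theta Y}\le e^{2\theta\eta}\min_aEe^{-\theta X_a}.$$

Iterating down to the leaves, we find

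$$Ee^{\theta Y}\le e^{3H\theta\eta}\max_\pi E^\pi e^{\theta G},\qquad Ee^{-\theta Y}\le e^{3H\theta\eta}\min_\pi E^\pi e^{-\theta G},$$

where $\pi$ ranges over the policies continuing from the node. Hoeffding's lemma gives $E^\pi e^{\pm\theta G}\le\exp(\pm\theta E^\pi G+\theta^2/8)$. Jensen's inequality for $Y$ completes the induction. □

### 3.3. A Lower Bound for All Samplers

The hard MDP accumulates many small gains, each of which is difficult to detect. Decisions placed in front of groups of these gains raise the probability of detection to a power, while preserving a constant fraction of the value.

**Lemma 5.** *Let $\ell\ge0$ be an integer, and suppose that at least $k\ge1$ of the budgets $M_{\ell+1},\dots,M_{H-1}$ are at most $M$. Let $W$ satisfy*

$$W\ge\sum_{i=1}^{H-1}\log(2M_i),\qquad 2^{\ell/2}W\ge\log(4M_0).\tag{10}$$

*If the budgets are sufficient, then for an absolute constant $c_1>0$,*

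$$\epsilon\ge c_1\min\left\{1,\ \max\Big(\frac{k}{\sqrt{MW}},\frac{\sqrt k}{M}\Big)\right\}.\tag{11}$$

**Proof.** We use two actions; any others duplicate the second. Some transitions emit a sign $\pm1$. The only reward is paid at the last stage and is a function of the sum of the signs.

*Step 1: Blocks.* A block occupies certain stages and has a type $\omega\in\{0,1\}$. The transition into its first stage draws a hidden variable, independently of the past given the type. Hidden variables are part of the state, so a policy can use them. Step 5 conceals them from the sampler.

A *base block* occupies one stage and draws $x\sim\nu_\omega$, with $\nu_\omega$ as in Theorem 1. Action 1 emits a sign with mean $\gamma x$, and action 2 emits a fair sign.

A *selector block* with $h$ decision stages draws $x\sim\chi_\omega$ on $\{0,1\}^{2^h}$, with $\chi_\omega$ as in Lemma 1. The actions at these stages spell an index $u$. One or two sub-blocks of type $x_u$ then follow in sequence.

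A block of level 0 is a base block. A block of level $j\ge1$ is a selector with $j+2$ decision stages, parameters $r=2$ and $q=2^j$, and two sub-blocks of level $j-1$. It contains $2^j$ base blocks and occupies $5\cdot2^j-j-4$ stages.

Take the largest level $J$ that occupies at most $k$ stages, and put $T=2^J$. Then $k/10\le T\le k$. Place this block, in order, on stages after $\ell$ whose budgets are at most $M$.

If $\ell\ge1$, make it the only sub-block of a selector on stages $1,\dots,\ell$, with $q=2$ and $r=r_*=\lfloor2^{(\ell-1)/2}\rfloor$. If $\ell=0$, put $r_*=0$. Unused stages emit nothing and carry the hidden variables forward. Giving the outermost block type $\omega$ defines an MDP $\mathcal M_\omega$.

*Step 2: Parameters.* The *weight* of a block is the sum of $\log(2M_i)$ over all stages from its first to its last. Put $\alpha=2W/T$. Call a level-$j$ block *heavy* if its weight exceeds $\alpha2^j$. Every base block inside a heavy block is silenced, so that it emits nothing.

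Maximal heavy blocks span disjoint intervals. At most $W/\alpha=T/2$ base blocks are therefore silenced, and $T'\ge T/2$ remain active.

Let $L=\lceil6\alpha\rceil$. Since $W\ge T\log2$, we have $L\le14W/T$. Apply Theorem 1 with order $L_0=\min\{L,M\}$, and put $p_\omega=\gamma\int x_+\,d\nu_\omega$. By that theorem, we can choose $\gamma\le\frac18\sqrt{L_0/M}$ so that

$$\Delta:=p_1-p_0=\min\Big\{\frac{\beta}{8\sqrt{ML_0}},\ \frac1{\sqrt T}\Big\}.$$

When the signs sum to $y$, the final reward is

$$\psi(y)=\left[\frac12+\frac{y-T'p_0}{8\sqrt{T'}}\right]_0^1.$$

*Step 3: The values differ.* Call a policy greedy if it takes action 1 in a base block exactly when $x>0$, and selects a coordinate equal to 1 whenever there is one. Two claims follow by induction on the nesting of blocks:

- Whatever the past, the sum of signs collected in a block by any policy is stochastically at most the greedy sum for that type.
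- The greedy sum for type 0 is stochastically at most that for type 1.

For an active base block, the greedy sign has the largest possible mean $p_\omega$, and $p_0\le p_1$. The claims pass to two blocks in sequence by conditioning on the first. They pass to selectors because the greedy policy obtains the largest available type, which is always 1 when $\omega=1$. As $\psi$ is nondecreasing, the greedy policy is optimal.

Under this policy, the signs are independent given the types of the base blocks. Let $\Psi(j)$ be the expected reward when $j$ active base blocks have type 1. Then

$$\Psi(j+1)-\Psi(j)=\frac\Delta2\,E[\psi(U+1)-\psi(U-1)],$$

where $U$ is the sum of the other $T'-1$ signs. We have $|EU-T'p_0|\le\sqrt{T'}$, and $|U-EU|\le2\sqrt{T'}$ with probability at least $3/4$. On that event, both $U+1$ and $U-1$ lie in the linear range of $\psi$. Each increment of $\Psi$ is thus at least $3\Delta/(32\sqrt{T'})$.

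In $\mathcal M_1$, all base blocks on the greedy trajectory have type 1. In $\mathcal M_0$, each has type 0 with probability at least

$$\frac29\prod_{j\ge1}(1+7\cdot2^{-j})^{-1}\ge\frac29e^{-7}.$$

The optimal values therefore differ by at least an absolute constant times $\Delta\sqrt T$. By Step 2, the difference is at least twice the right side of (11), for a suitable $c_1$.

*Step 4: The observations nearly agree.* Consider the *full tree*, in which each of the two actions is simulated $M_i$ times at every node of stage $i$. For a block, let $O^\omega$ be the law of all signs emitted at its stages below one entry node, averaged over its hidden variables. Call $\|O^1-O^0\|_1$ the *visibility* of the block.

For an active base block, Cauchy–Schwarz and Parseval's identity on the cube of signs bound the squared visibility by

$$4\sum_{j>L_0}\binom Mj\gamma^{2j}.$$

This is zero if $L\ge M$. Otherwise it is at most $4\sum_{j>L}(e/64)^j\le e^{-2L}$. In both cases the visibility is at most $e^{-6\alpha}$.

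Next take a selector whose tree contains $N$ copies of sub-blocks, each with visibility at most $v\le1/N$. Copy $j$ lies below an index $u(j)$ that is fixed by its position in the tree. Given the hidden vector $x$, the copies are independent, with joint law

$$\bigotimes_{j=1}^N\Big(O_j^0+x_{u(j)}\big(O_j^1-O_j^0\big)\Big).$$

Expand the product and average over $x$. By Lemma 1, terms containing at most $r$ differences have the same average under $\chi_0$ and $\chi_1$. The selector's visibility is therefore at most

$$\sum_{j>r}\binom Njv^j\le(Nv)^{r+1}.\tag{12}$$

Every node has at least two children, so $\log N$ is at most the weight of the selector.

We claim that each level-$j$ block has visibility at most $\exp(-6\alpha2^j)$. Heavy blocks have visibility zero. For any other block of level $j\ge1$, induction gives $Nv\le\exp(\alpha2^j-3\alpha2^j)$, and (12) cubes this bound. In particular, the level-$J$ block has visibility at most $e^{-12W}$.

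There are at most $e^W$ copies of that block below each child of the root. Apply (12) if $\ell\ge1$, and the triangle inequality if $\ell=0$. Then sum over the $2M_0$ children of the root. The laws of all signs under $\mathcal M_0$ and $\mathcal M_1$ have $L^1$ distance at most

$$2M_0\,e^{-11W(r_*+1)}\le2M_0\,e^{-2^{\ell/2}W}\le\tfrac12.$$

Their total variation distance is at most $1/4$.

*Step 5: Concealing the states.* For a large integer $N'$, form a random MDP whose states are words of at most $H$ pairs $(a,j)$, with $1\le j\le N'$. Action $a$ appends $(a,j)$ with $j$ uniform. Label the empty word by the initial state of $\mathcal M_\omega$. Label each extension, and assign its reward, by an independent transition of $\mathcal M_\omega$ from the label of its parent. The sampler sees words and rewards, but not labels.

As $N'\to\infty$, the optimal value of this MDP converges in probability to that of $\mathcal M_\omega$, by backward induction and the law of large numbers. The probability that two siblings in the full tree receive the same $j$ tends to zero. Without such a repetition, everything the sampler sees can be generated from the signs in the full tree of $\mathcal M_\omega$ and independent randomness.

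Suppose that the two optimal values differ by more than $2\epsilon$. Sufficient budgets would then identify $\omega$ with probability at least $2/3-o(1)$ under both types. This contradicts the bound $1/4$ on total variation, so (11) holds. □

### 3.4. Main Results

In both theorems, $H\ge2$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0=\min\{1/6,c_1/2\}$ is an absolute constant. Recall that $n=H/\epsilon^2$.

**Theorem 2.** *The least sufficient root budget satisfies the following.*

1. *If $M\le c\sqrt n$, then $M_0^*(M)=\infty$.*
2. *If $M\ge C\sqrt n$, then $M_0^*(M)\le\exp\big((C\sqrt n)^H\big)$.*
3. *If $M\le cn/\log n$, then $M_0^*(M)\ge\frac14\exp\big(c\,2^{H/4}\,n/M\big)$.*
4. *If $M\ge Cn/\log n$, then $c\epsilon^{-2}\le M_0^*(M)\le C\epsilon^{-2}$.*

**Proof.** *Part 1.* Apply Lemma 5 with $\ell=0$, $k=H-1$, and $W$ large enough for (10). Whatever $M_0$ is, sufficiency forces $M\ge c_1\sqrt{H-1}/\epsilon$.

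*Part 2.* Put $\lambda=\epsilon/2$, and for this part put $\eta=1/(\lambda D^2)$. We first describe an ideal recursion. A leaf rounds $G$ down to a multiple of $\eta$. An internal node draws the virtual mean $Z(D,1)$ for each action's sample law, takes the maximum, projects it onto $[0,1]$, and rounds down to a multiple of $\eta$.

All samples lie in $[0,1]$, so Lemma 2 applies. By (7) and (8), each node is $C\eta$-accurate with $\mathcal G=\sigma(Y)$. For $D=\lceil C\sqrt n\rceil$, Lemma 4 shows that the ideal output at the root has mean within $\epsilon/2$ of $V^*$.

The ideal output law is a vector-valued polynomial $\Phi$, of degree $d=63KD$, in the joint law of $(X_a)_{a\in A}$. A real sampler can return an unbiased signed-measure estimate of it, as follows. A leaf returns a point mass. An internal node simulates each action $d$ times and receives one signed measure from each child. It integrates $\widehat\Phi$ against the product of these $Kd$ measures. Independence and (2) give unbiasedness.

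Each node has $M'=Kd\le C\sqrt n$ children. If $N_i$ is the largest possible $L^1$ norm of a measure returned at stage $i$, then $N_H=1$ and $N_i\le(2eN_{i+1})^{M'}$. Hence $\log N_0\le4M'^H$. Repeat the procedure $\lceil12N_0^2/\epsilon^2\rceil$ times at the root, and average the first moments of the resulting measures. Chebyshev's inequality gives the required accuracy, with the stated bound on $M_0$.

*Part 3.* Take

$$\ell=\Big\lfloor\frac{H-1}2\Big\rfloor,\qquad k=H-1-\ell\ge\frac H3,\qquad W=\frac{c_1^2Hn}{10M}.$$

Then $c_1k/\sqrt{MW}>\epsilon$, so (11) fails. If $M\le cn/\log n$, we have $W\ge H\log(2M)$, which gives the first condition in (10). Sufficient budgets must therefore violate the second condition:

$$\log(4M_0)>2^{\ell/2}W\ge c\,2^{H/4}n/M.$$

*Part 4.* Run RJSA with $\lambda=\epsilon/2$. Put $\eta_0=c\epsilon/H$ with $c$ small. Let $D\ge1$ be the largest integer with $(2e)^{126KD}D^4\eta_0\le1$, and let $m=\lceil1/(\lambda D^2\eta_0)\rceil$. Then $\eta\le\eta_0$ and $D=\Theta(\log n)$. Each internal node below the root has at most $CmD\le Cn/\log n$ children.

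By Lemmas 3 and 4, a root sample of action $a$ has mean within $\epsilon/2$ of $Q_0^*(s_0,a)$. Its variance is at most $9/4$. Chebyshev's inequality and a union bound show that $\lceil27K/\epsilon^2\rceil$ samples per action suffice.

Conversely, let the only reward be a Bernoulli variable on the first transition. The standard lower bound for estimating a Bernoulli mean gives $M_0\ge c\epsilon^{-2}$, whatever the other budgets are. □

**Theorem 3.** *Let $N^*$ be the least value of $\prod_{i=0}^{H-1}M_i$ over all sufficient budgets. Then*

$$\frac1{\epsilon^2}\Big(\frac{cn}{\log n}\Big)^{H-1}\le N^*\le\frac1{\epsilon^2}\Big(\frac{Cn}{\log n}\Big)^{H-1}.$$

**Proof.** The upper bound is Part 4 of Theorem 2. For the lower bound, take sufficient budgets. We may assume that their product is at most $n^H$, since otherwise there is nothing to prove. Then (10) holds with $\ell=0$ and $W=2H\log n$.

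By Lemma 5, the $k$th smallest of $M_1,\dots,M_{H-1}$ is at least $c_1^2k^2/(\epsilon^2W)$. Multiplying over $k$ gives

$$\prod_{i=1}^{H-1}M_i\ge\big((H-1)!\big)^2\Big(\frac{c_1^2}{2\epsilon^2H\log n}\Big)^{H-1}\ge\Big(\frac{cn}{\log n}\Big)^{H-1}.$$

Finally, $M_0\ge c\epsilon^{-2}$ as above. □

## 4. Results for ϵ-Greedy Sampling

We now place REGA against these limits.**Proposition 1.** *Run the recursive $\epsilon$-greedy algorithm of [1] with budget $M$ at every stage, exploring uniformly with probability $\epsilon_j$ at iteration $j$. Let $\Lambda=K^{-1}\sum_{j=1}^M\epsilon_j>0$. Then its estimate satisfies*

$$E|\hat V-V^*|\le C\sqrt{H/\Lambda}.$$

**Proof.** Add the reward already collected to all estimates at a node. This changes no choices and keeps the estimates in $[0,1]$.

Draw each action's sequence of samples in advance. The number $U$ of exploratory choices of action $a$ is independent of these sequences. It is a sum of independent Bernoulli variables with total mean $\Lambda$, so

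$$\Pr[U=0]\le e^{-\Lambda},\qquad E\frac1{U+1}=\int_0^1E\,t^U\,dt\le\frac1\Lambda.$$

The final estimate $\hat Q_a$ uses at least $U$ samples. Sample means form a reverse martingale, so Doob's inequality gives

$$E\big[(\hat Q_a-\mu_a)^2;\,U\ge1\big]\le4\sigma_a^2\,E[1/U;\,U\ge1]\le8\sigma_a^2/\Lambda.$$

Using $(y-v)_+\le y^2/(4v)$ and adding the event $U=0$, we obtain

$$E\big(|\hat Q_a-\mu_a|-\lambda\sigma_a^2\big)_+\le\frac3{\lambda\Lambda}.\tag{13}$$

By (7), every node is $3K/(\lambda\Lambda)$-accurate.

Take $\lambda=\sqrt{H/\Lambda}$. We may assume that this is below a small constant, since otherwise the proposition is trivial. Lemma 4 puts each $\mu_a$ at the root within $C\lambda$ of $Q_0^*(s_0,a)$. Equation (13) bounds the remaining expected error by $C\lambda$. □

For the schedule of [1], $\Lambda\ge\sqrt M/K$. Thus $M=Cn^2$ is sufficient at every stage, with no action-gap assumption and no doubly exponential growth. A constant exploration probability, such as $1/2$, gives $M=Cn$. By Theorem 2, no other rule can reduce this last budget by more than a factor of order $\log n$ without a doubly exponential cost at the root.

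## 5. Discussion

We have located the per-stage budget at which the optimal value becomes estimable, and the larger budget at which its cost ceases to be doubly exponential. Budgets are only upper limits, so Theorem 2 also applies to tree search and to multilevel methods. Any such method with singly exponential worst-case cost must, for large $H$, sometimes simulate $\Omega(n/\log n)$ transitions from one node below the root.

Theorem 3 concerns the product of the budgets, which is the cost of methods that exhaust them, including sparse sampling, AMS, RASA and REGA. For fixed $H$, the optimum is $\Theta(\epsilon^{-2H}/\log^{H-1}(1/\epsilon))$. For fixed $\epsilon$, it is $H^{(1-o(1))H}$. No choice of bandit rule or bias correction removes these growth rates. The theorem does not bound the total cost of methods that leave most budgets unused.

The results are worst-case statements. The constants in RJSA are large, and we make no claim about its practical performance. The sharp dependence of the two thresholds on $K$ remains open, as does the exact doubly exponential rate between them.

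## Appendix A. Proof of Lemma 1

Let $\mathcal T=\{0,1,q,4q,\dots,r^2q\}$. For $t\in\mathcal T$, put

$$a_t=\prod_{u\in\mathcal T\setminus\{t\}}(t-u)^{-1}.$$

These are the coefficients of a divided difference of order $r+1$. Hence $\sum_ta_tp(t)=0$ for every polynomial $p$ of degree at most $r$. In particular, the positive and negative coefficients have equal total mass.

Normalize the absolute values of the coefficients having the sign of $a_0$ to obtain one law on $\mathcal T$, and normalize the others to obtain a second. Define $\chi_0$ and $\chi_1$, respectively, by drawing $t$ from these laws and then drawing a uniform vector of Hamming weight $t$. Given $t$, the expectation of a monomial of degree at most $r$ is a polynomial in $t$ of degree at most $r$. The required expectations therefore agree, and $\chi_1(\mathbf 0)=0$.

The coefficients $a_0$ and $a_1$ have opposite signs. For $1\le j\le r$,

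$$\frac{|a_{qj^2}|}{|a_0|}=\frac{2(r!)^2}{(qj^2-1)(r-j)!\,(r+j)!}\le\frac4{qj^2}.$$

These ratios sum to less than $7/q$, so $\chi_0(\mathbf 0)\ge(1+7/q)^{-1}$. □
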